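# Controlled Interacting Branching Diffusions: Sharp Growth Conditions for the Comparison Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniqueness for the infinite Hamilton–Jacobi–Bellman (HJB) system of a controlled interacting branching diffusion. The motion has locally Lipschitz coefficients, with linearly growing drift and bounded volatility. The branching rates have a bounded and continuous moment of some order $p\ge1$. The costs are coercive in the action, at most quadratic in positions and actions, bounded below linearly in the positions, and of order $p$ in the population size $N$. We prove a comparison principle far beyond the known quadratic class and identify the value function with the unique viscosity solution. Subsolutions may grow like $\langle e^{C|\cdot|^2},\lambda\rangle^p+e^{R^2g(R)}$, where $R$ is the largest distance from a particle of the configuration $\lambda$ to the origin. With at most $K+1$ offspring, the last term may be replaced by $g(N)^{N/K}$. For regular nondecreasing $g$, each of these statements holds for all models of our class if and only if $\int^\infty dr/(rg(r))=\infty$. Mean-field examples show that neither the order $N^p$ nor the Gaussian weight can be improved, and that continuity of the moment cannot be dropped.

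**MSC Classification:** 93E20, 49L25, 60J80, 35B50.

**Keywords:** stochastic control, branching diffusions, viscosity solutions, comparison principle, uniqueness classes.

## 1 Introduction

Branching diffusions describe populations whose members move, die and reproduce at random. When the individuals interact, a control problem for the population does not reduce to one for a single particle. Its Bellman equation is a countable system of degenerate parabolic equations, coupled through births and deaths. The state can escape to infinity through the positions or through the number of particles, and a uniqueness theorem has to control both.

The control of these processes goes back to Üstünel (1981) and Nisio (1985). For product costs, Claisse (2018) obtained a finite-dimensional equation and compared solutions with values in $[-1,1]$. Kharroubi and Ocello (2022, 2024) treated target and stopping problems. Ekren et al. (2026) proved comparison for a different equation, posed on finite measures, which governs McKean–Vlasov branching diffusions. The closest work is Ocello (2026), whose model we use. It assumes bounded rates and a bounded second offspring moment, and states comparison and uniqueness (Proposition 3.8) in the class
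$$-C\big(1+N+\langle|\cdot|,\lambda\rangle\big)\le w(t,\lambda)\le C\big(1+N^2+\langle|\cdot|^2,\lambda\rangle\big).\tag{1}$$
For a single Bellman equation with unbounded controls, quadratic growth is treated by Da Lio and Ley (2006). For the heat equation, the optimal classes are due to Tychonoff (1935) and Täcklind (1936); see Huang et al. (2020) for graphs.

We improve the theorem of Ocello (2026) in three ways.

- **Larger classes.** Theorem 3.3 replaces (1) by one-sided bounds of Täcklind type in the positions. With bounded offspring, one may instead take bounds of Denjoy–Carleman type in $N$. For binary branching these allow growth like $(\log N)^N$.
- **More models.** Any offspring moment of order $p\ge1$ suffices, for costs of order $N^p$. Death rates need only be locally bounded, which covers logistic competition, and Lipschitz conditions are local.
- **Sharpness.** Theorem 4.2 shows that the integral test, the order $N^p$ and the Gaussian weight are optimal over our class of models. In particular, Täcklind's improvement of the Gaussian weight holds for the farthest particle but fails inside $\langle\cdot,\lambda\rangle^p$.

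One of our hypotheses is absent from Ocello (2026): the rates and their $p$-th moment are continuous. Some such hypothesis is needed. Without it, the value function can be discontinuous and comparison can fail even in the class (1) (Theorem 4.2(iv)).

The proof uses the convex linearization of Ishii (1997) and Da Lio and Ley (2006), with two further arguments. A maximum principle on label sets, in the spirit of the non-explosion criterion of Reuter (1957), reaches the critical order $N^p$. An average of regularizations at separated scales, reminiscent of De Giorgi's slicing argument, avoids the modulus of continuity that Da Lio and Ley impose on the running cost at large actions. The value function is identified by the stochastic Perron method of Bayraktar and Sîrbu (2013).

Section 2 gives the model. Section 3 contains the comparison principle and the characterization of the value function. Section 4 treats the mean-field regime and the counterexamples. Three technical proofs are in the appendices.

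## 2 Setting

### 2.1 Notation

**Label set.** Let $\mathcal I=\{\varnothing\}\cup\bigcup_{n\ge1}\mathbb N^n$. A finite set $\mathcal V\subset\mathcal I$ is *admissible* if none of its elements is a strict ancestor of another. For $i\in\mathcal V$ and $k\ge0$, put $\mathcal V^i_k=(\mathcal V\setminus\{i\})\cup\{i0,\dots,i(k-1)\}$.

**State and control space.** The space $E$ consists of the measures $\lambda=\sum_{i\in\mathcal V}\delta_{(i,x_i)}$ with $\mathcal V$ admissible and $x_i\in\mathbb R^d$. It is the disjoint union of the *components* $E_{\mathcal V}\simeq\mathbb R^{d|\mathcal V|}$. We write $\lambda^{i,k}\in E_{\mathcal V^i_k}$ for the configuration in which $i$ is replaced by $k$ children at $x_i$. Set $\langle f,\lambda\rangle=\sum_if(x_i)$ and $[x]=(1+|x|^2)^{1/2}$. Fix $p\ge1$ and let
$$N=|\mathcal V|,\quad R=\max_i|x_i|,\quad \Lambda=(1+N)^p+\langle|\cdot|^2,\lambda\rangle,\quad\Lambda_0=(1+N)^p+\langle|\cdot|,\lambda\rangle,$$
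with $R=0$ for the empty configuration. The action set $A$ is a nonempty closed subset of a Euclidean space. For $a\in A^{\mathcal V}$, $|a|^2=\sum_i|a_i|^2$. On matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

### 2.2 Branching diffusion processes

Fix $T>0$. Particle $i$ has drift $b^i(\lambda,a)=b(i,x_i,\lambda,a_i)$ and volatility $\sigma^i(\lambda,a)=\sigma(i,x_i,\lambda,a_i)\in\mathbb R^{d\times d'}$. It is replaced by $k$ children at rate $q^i_k(\lambda,a)=q_k(i,x_i,\lambda,a_i)\ge0$. In the notation of Ocello (2026), $q_k=\gamma p_k$.

**H1.**

(i) The maps $b^i,\sigma^i$ are Borel. On each compact subset of each component they are Lipschitz in the positions, uniformly in $a$.

(ii) We have $|b^i|\le C_0(1+|x_i|+|a_i|)$, $|\sigma^i|\le C_0$ and $\sum_kk^pq^i_k\le C_0$. The death rate $q_0^i$ is bounded on compact subsets of $E$, uniformly in $a$.

(iii) Each $q^i_k$, and the sum $\sum_kk^pq^i_k$, is continuous in $(\lambda,a)$.

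Fix $a_0\in A$, and also write $a_0$ for the vector with all entries $a_0$. After enlarging $C_0$, we have $|b^i(\lambda,a_0)|\le C_0(1+|x_i|)$. We often use the following consequence of the convexity of $s\mapsto s^p$:
$$(F+(k-1)f)^p\le F^p+k^pfF^{p-1},\qquad 0<f\le F,\ k\ge0.\tag{2}$$

Let $(W^i,Q^i)_{i\in\mathcal I}$ be independent Brownian motions and Poisson measures on $[0,T]\times\mathbb R_+$ with Lebesgue intensity, with augmented filtration $(\mathcal F_s)$. A *control* is a predictable $A^{\mathcal I}$-valued process $\beta$ with $\int_0^T|\beta^i_s|^2ds<\infty$ a.s. for each $i$. We write $\beta_s$ also for its restriction to the living particles.

In the population $\xi=\xi^{t,\lambda;\beta}$, started from $\lambda$ at time $t$, each living particle follows
$$dY^i_s=b^i(\xi_s,\beta_s)\,ds+\sigma^i(\xi_s,\beta_s)\,dW^i_s.$$
It is replaced by $k$ children at an atom $(s,z)$ of $Q^i$ such that $\sum_{l<k}q^i_l\le z<\sum_{l\le k}q^i_l$, the rates being evaluated at $(\xi_{s-},\beta_s)$. The control is *admissible* from $(t,\lambda)$ if $\mathbb E\int_t^T|\beta_s|^2ds<\infty$.

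**Proposition 2.1.** *Under H1, the process $\xi$ exists, is pathwise unique and has finitely many branching events. Bounded controls are admissible, and $\mathbb E\sup_{s\in[t,T]}\Lambda(\xi_s)<\infty$ for every admissible control.*

The proof is in Appendix A.

### 2.3 Control problem

Let $\ell(\lambda,a)=\sum_{i\in\mathcal V}\psi(i,x_i,\lambda,a_i)$ be the running cost and $\Psi$ the terminal cost.

**H2.** The functions $\ell$ and $\Psi$ are continuous and, for some $c_0>0$,
$$-C_0\Lambda_0\le\Psi\le C_0\Lambda,\qquad c_0|a|^2-C_0\Lambda_0\le\ell\le C_0(\Lambda+|a|^2).$$

The value function is
$$v(t,\lambda)=\inf_{\beta\text{ admissible}}\mathbb E\Big[\int_t^T\ell(\xi_s,\beta_s)\,ds+\Psi(\xi_T)\Big].$$

**Remark 2.2.** The assumptions of Ocello (2026) imply H1(i), H1(ii) and H2 with $p=2$. The controls used there include the bounded ones, and those of finite cost are admissible in our sense. Under H1(iii) the two value functions therefore agree, by Theorem 3.4.

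## 3 Differential characterization of the control problem

Assumptions H1–H2 hold throughout this section.

### 3.1 Viscosity solutions

We call $\lambda^{i,k}$ a *successor* of $\lambda\in E_{\mathcal V}$ if $k=0$ or if $q^i_k$ is not identically zero on $E_{\mathcal V}\times A^{\mathcal V}$. Sums over $(i,k)$ run over successors, none of which lies in $E_{\mathcal V}$. Put
$$\mathcal A^a\varphi=\sum_i\Big(b^i\cdot D_i\varphi+\tfrac12\operatorname{Tr}\big(\sigma^i\sigma^{i\top}D^2_{ii}\varphi\big)\Big),$$
$$\mathcal Q^af(t,\lambda)=\sum_{i,k}q^i_k(\lambda,a)f(t,\lambda^{i,k}),\qquad\mathcal J^af=\mathcal Q^af-f\,\mathcal Q^a1.$$
The HJB system is
$$\partial_tw+\inf_{a\in A^{\mathcal V}}\{\mathcal A^aw+\mathcal J^aw+\ell(\cdot,a)\}=0\ \text{ on }[0,T)\times E_{\mathcal V},\qquad w(T,\cdot)=\Psi.\tag{3}$$

A function $f:[0,T]\times E\to\mathbb R$ is *tempered above* if, for $(t,\lambda)$ in any compact set, $f(t,\lambda^{i,k})\le C(1\vee k)^p$ at all successors. It is *tempered below* if $-f$ is tempered above. A *test function* at a point is a $C^{1,2}$ function on a neighbourhood of that point. Neighbourhoods and boundaries are relative to $[0,T]\times E$.

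**Definition 3.1.** A *subsolution* of (3) is an upper semicontinuous (u.s.c.) function $u$, tempered above, such that $u(T,\cdot)\le\Psi$ and
$$\partial_t\theta+\inf_a\{\mathcal A^a\theta+\mathcal J^au+\ell\}\ge0$$
at every local maximum of $u-\theta$ with $t<T$, for every test function $\theta$. A *supersolution* is lower semicontinuous (l.s.c.), tempered below, and satisfies the reverse inequalities, with local minima in place of maxima. A *solution* is both.

**Lemma 3.2.** *The map $(\lambda,a)\mapsto((1\vee k)^pq^i_k)_k$ is continuous into the space of summable sequences. If $f$ is u.s.c. and tempered above, then $\mathcal Q^af\in[-\infty,\infty)$ is u.s.c. in $(t,\lambda,a)$. It is bounded above on compact sets of $(t,\lambda)$, uniformly in $a$.*

*Proof.* The first claim follows from H1(iii) and Scheffé's lemma. For the second, apply Fatou's lemma to the nonnegative l.s.c. terms $q^i_k\,(C(1\vee k)^p-f(t,\lambda^{i,k}))$. The last follows from H1(ii). ∎

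**Growth conditions.** A *gauge* is a $C^1$ function $g:[0,\infty)\to[1,\infty)$ with $0\le rg'(r)\le g(r)$. Thus $g$ is nondecreasing and $g(r)/r$ is nonincreasing. We consider the condition
$$\int_1^\infty\frac{dr}{r\,g(r)}=\infty,\tag{4}$$
which holds for constants and for $\log(e+r)$. The pair $(\Theta^+,\Theta^-)$ is either of the following:

- **(S)** $\Theta^+=e^{R^2g(R)}$ and $\Theta^-=R^2g(R)$;
- **(P)** $\Theta^+=\Theta^-=g(N)^{N/K}$, provided $q_k\equiv0$ for $k>K+1$, where $K\ge1$ is an integer.

**Theorem 3.3 (Comparison principle).** *Assume H1–H2, and let $g$ be a gauge satisfying (4). Let $u$ be a subsolution and $w$ a supersolution of (3) such that, for some $C>0$,*
$$u\le C\big(\langle e^{C|\cdot|^2},\lambda\rangle^p+\Theta^+\big),\qquad w\ge-C\big(\Lambda+\Theta^-\big).\tag{5}$$
*Then $u\le w$ on $[0,T]\times E$.*

No lower bound on $u$ and no upper bound on $w$ is required. The bounds (5) already imply the temperedness in Definition 3.1.

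**Theorem 3.4 (Characterization).** *Under H1–H2, $v$ is continuous, satisfies $-C\Lambda_0\le v\le C\Lambda$ and solves (3). For any gauge satisfying (4), it is the only solution obeying both bounds in (5). The infimum defining $v$ may be restricted to bounded controls.*

The rest of this section proves Theorem 3.3. Theorem 3.4 is deduced from it in Appendix C.

### 3.2 Maximum principles

**Frozen operators.** Only the structural bounds on the coefficients matter here. A *frozen operator* $L$ at $(t,\lambda)$ is given by numbers $\alpha_i,\bar q^i_k\ge0$, vectors $\bar b^i$ and matrices $\bar\sigma^i$ with
$$|\bar b^i|\le C_0(1+|x_i|+\alpha_i),\qquad|\bar\sigma^i|\le C_0,\qquad\sum_kk^p\bar q^i_k\le C_0.$$
It acts by
$$L[\theta,z]=\partial_t\theta+\sum_i\Big(\bar b^i\cdot D_i\theta+\tfrac12\operatorname{Tr}(\bar\sigma^i\bar\sigma^{i\top}D_{ii}^2\theta)\Big)+\sum_{i,k}\bar q^i_k\big(z(t,\lambda^{i,k})-z(t,\lambda)\big),$$
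and we write $LP=L[P,P]$. An action $a$ defines a frozen operator with $\alpha_i=|a_i|$. The action $a_0$ also defines one with $\alpha=0$.

Let $c\in[0,\infty]$, with the convention $\infty\cdot0=0$. The class $\mathcal Z_c$ consists of the u.s.c. functions $z\ge0$, tempered above, with $z(T,\cdot)=0$ and the following property: whenever $z-\theta$ has a local maximum at a point where $z>0$, some frozen operator at that point satisfies
$$L[\theta,z]\ge c|\alpha|^2.$$
For $c=\infty$ this forces $\alpha=0$. Clearly $\mathcal Z_c\subset\mathcal Z_0$.

A *$c$-barrier* on an open set $D$ is a function $P\ge0$, defined on $D$ and at the successors of its points and $C^{1,2}$ on $D$, such that $LP\le c|\alpha|^2$ for every frozen operator at every point of $D$.

**Lemma 3.5.** *Let $z\in\mathcal Z_c$ and let $P$ be a $(c/2)$-barrier on $D$. Suppose that $\tilde z=(z-P)^+\mathbf 1_D$ is u.s.c., and that $z\le P$ at those successors of points of $D$ which lie outside $D$. Then $\tilde z\in\mathcal Z_{c/2}$.*

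*Proof.* Let $\tilde z-\theta$ have a local maximum at a point where $\tilde z>0$. We have $\tilde z\ge z-P$ near that point and at its successors, with equality at the point. Hence $z-(\theta+P)$ has a local maximum there. The corresponding operator gives $L[\theta,\tilde z]\ge L[\theta+P,z]-LP\ge(c/2)|\alpha|^2$. ∎

For a smooth function $f(t,x)\ge0$ of one particle, set
$$\mathcal Mf=\partial_tf+C_0(1+|x|)|Df|+\tfrac12C_0^2\|D^2f\|+C_0f.$$
Young's inequality gives, for $c\in(0,\infty]$,
$$L\langle f,\lambda\rangle\le c|\alpha|^2+\Big\langle\mathcal Mf+\frac{C_0^2}{4c}|Df|^2,\lambda\Big\rangle.\tag{6}$$
Let $B=e^{(C_0+1)(T-t)}(1+N)^p$. By (2),
$$B(t,\lambda^{i,k})\le\Big(1+\frac{k^p}{1+N}\Big)B(t,\lambda),\qquad\text{so that}\qquad LB\le-B.\tag{7}$$

**The critical order in $N$.** A penalization growing faster than $N^p$ need not be integrable against the rates. The next lemma does without one.

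**Lemma 3.6.** *Let $z\in\mathcal Z_0$ satisfy $z\le CB$, and suppose that $\{z>0\}$ is bounded in each component. Then $z=0$.*

*Proof.* Let $S_{\mathcal V}$ be the supremum of $z/B$ over $[0,T]\times E_{\mathcal V}$, and suppose that $S=\sup_{\mathcal V}S_{\mathcal V}>0$. If $S_{\mathcal V}>0$, it is attained at a time $t<T$. Testing with $S_{\mathcal V}B$ and using (7), we find frozen rates such that
$$(C_0+1)S_{\mathcal V}\le C_0S+\sum_{i,k}\bar q^i_k\big(S_{\mathcal V^i_k}-S_{\mathcal V}\big).\tag{8}$$

For $\varepsilon>0$, choose a label set at which $S_{\mathcal V}-\varepsilon|\mathcal V|$ is within $\varepsilon$ of its supremum. Among its finitely many subsets, let $\mathcal V$ maximize this quantity. As $\varepsilon\to0$ we have $S_{\mathcal V}-\varepsilon|\mathcal V|\to S$. Hence $S_{\mathcal V}\to S$ and $\varepsilon|\mathcal V|\to0$.

By the choice of $\mathcal V$, $S_{\mathcal V^i_k}-S_{\mathcal V}\le\varepsilon k$ for every $k\ge0$. The sum in (8) is therefore at most $C_0\varepsilon|\mathcal V|$. In the limit $(C_0+1)S\le C_0S$, a contradiction. ∎

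**Proposition 3.7 (Phragmén–Lindelöf principle).** *Let the gauge $g$ satisfy (4), let $c\in(0,\infty]$ and let $z\in\mathcal Z_c$. Suppose that*
$$z\le C\big(\langle e^{C|\cdot|^2},\lambda\rangle^p+\Theta^+\big)\ \text{ if }c=\infty,\qquad z\le C(\Lambda+\Theta^-)\ \text{ if }c<\infty.$$
*Then $z=0$.*

*Proof.* Write $\Theta$ for the function $\Theta^\pm$ in the hypothesis. Put $\omega=e^{2C_0T}$ and $y(t,x)=e^{2C_0(T-t)}[x]$. Then
$$y\ge|x|,\qquad|Dy|,\ \|D^2y\|\le\omega,\qquad\partial_ty+C_0(1+|x|)|Dy|\le0.\tag{9}$$
Let $\chi(s)=e^s$ if $c=\infty$, and $\chi(s)=\log(1+e^s)$ if $c<\infty$. In both cases $0\le\chi''\le\chi'\le\chi$. In the second, also $\chi'\le1$ and $\chi(s)\ge s^+$.

*Step 1: Removal of the sums over particles.* Let $\delta>0$, $t_0=T-\delta$ and $D_0=\{t>t_0\}$. On $D_0$ set $m(t)=(2C+1)(1+(T-t)/\delta)\le4C+2$. Let $r\ge1$. Below, $C'$ depends on neither $\delta$ nor $r$.

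If $c=\infty$, let $f=e^{m(t)[x]^2}$, $F=\langle f,\lambda\rangle$ and $G_r=F^p/r$. For $\alpha=0$, (2) and $f(t,x_i)\le F$ give
$$L(F^p)\le pF^{p-1}\Big\langle\mathcal Mf+\frac{(p-1)C_0^2|Df|^2}{2f},\lambda\Big\rangle\le pF^{p-1}(C'-1/\delta)\langle[\cdot]^2f,\lambda\rangle.$$

If $c<\infty$, let $f=m(t)\chi(y-r)^2$ and $G_r=\langle f,\lambda\rangle$. Then $|Df|\le2m\omega\chi(y-r)$ and $\|D^2f\|\le6m\omega^2\chi(y-r)^2$. By (9),
$$\mathcal Mf+C_0^2|Df|^2/c\le(C'-1/\delta)\chi(y-r)^2.$$

Take $\delta=1/C'$. In both cases
$$P_r=G_r+\frac1{r(t-t_0)}$$
is a $(c/4)$-barrier on $D_0$, and $P_r\to0$ pointwise as $r\to\infty$. For fixed $r$, $G_r\to\infty$ as $R\to\infty$, uniformly in $t$. Since $m\ge2C+1$, there is also a constant $C_r$ such that $z\le G_r/2+C_rB+C\Theta$ on $D_0$.

The function $z_1=(z-P_r)^+\mathbf 1_{D_0}$ vanishes near every point with $t=t_0$, so it is u.s.c. By Lemma 3.5,
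$$z_1\in\mathcal Z_{c/2},\qquad z_1\le(C_rB+C\Theta-G_r/2)^+\ \text{ on }D_0.\tag{10}$$

*Step 2: Barriers on expanding domains.* For large $n_0$ we construct an open set $D$ and a continuous function $P\ge0$ on $[0,T]\times E$ with these properties:

- (a) $P$ is a $(c/4)$-barrier on $D$;
- (b) $P\ge C\Theta$ on $\partial D$, and at the successors of points of $D$ that lie outside $D$;
- (c) $\Theta$ is bounded on $D$, and $D\cap\{z_1>0\}$ is bounded in each component;
- (d) as $n_0\to\infty$, each fixed point eventually belongs to $D$, and $P$ tends to $0$ there.

*Case (S).* Let $h(s)=6(1+C)\,s\,g(s)$ and $C_1=C_0^2(\omega^2+\omega^3/c)$. By (4), the solution of $\rho'=2C_1h(\rho)$, $\rho(0)=n_0\ge1$, exists on $[0,T]$. Define
$$\Gamma=h(\rho)(y-\rho)+\frac12\int_0^{\rho}h,\qquad f=e^{C_0(T-t)}\chi(\Gamma),\qquad P=\langle f,\lambda\rangle,$$
and $D=\{y(t,x_i)<\rho(t)\text{ for all }i\}$. Where $y\le\rho$, (9) and $h'\ge0$ give
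$$\partial_t\Gamma+C_0(1+|x|)|D\Gamma|\le-\tfrac12h(\rho)\rho'=-C_1h(\rho)^2.$$
Since $|D\Gamma|,\|D^2\Gamma\|\le\omega h(\rho)$ and $h(\rho)\ge1$, it follows that
$$\mathcal Mf+\frac{C_0^2}c|Df|^2\le e^{C_0(T-t)}\chi'(\Gamma)\,h(\rho)^2\Big(-C_1+C_0^2\omega^2+\frac{C_0^2\omega^3}c\Big)=0.$$
With (6), this proves (a).

Successors of points of $D$ stay in $D$. On $\partial D$ we have $R\le\rho$, and some particle has $y=\rho$. Since $g(s)\ge g(\rho)s/\rho$ for $s\le\rho$, this particle has $\Gamma=\frac12\int_0^\rho h\ge(1+C)\rho^2g(\rho)$. This gives (b) for both choices of $\chi$. Property (c) holds because $R\le\rho(T)$ on $D$. Property (d) follows from $\Gamma\le h(\rho)(y-\rho/2)$.

*Case (P).* Let $\vartheta(s)=3+C+K^{-1}\log g(s)$. By (4), the solution of $n'=C_0ne^{K\vartheta(n)}$, $n(0)=n_0\ge K$, exists on $[0,T]$. Define $D=\{N<n(t)\}$ and
$$\log P=\vartheta(n)(N-n)+\int_0^n(\vartheta-1).$$
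On $D$ we have $\partial_t\log P\le-n'$. A death decreases $P$, and any other event multiplies it by at most $e^{K\vartheta(n)}$. Thus $LP\le(-n'+C_0Ne^{K\vartheta(n)})P\le0$, which is (a).

At the points in (b), $n\le N\le n+K\le2n$, so $g(N)\le2g(n)$. Also $\int_0^n\vartheta\ge n\vartheta(n)-n$, because $g(s)\ge g(n)s/n$ for $s\le n$. Hence
$$\log P\ge N(\vartheta(n)-2)\ge CN+\frac NK\log g(N),$$
which proves (b). Property (c) follows from $N<n(T)$ and (10). Property (d) follows from $\log P\le\int_0^N\vartheta-n$ on $D$.

*Step 3: Conclusion.* By (10) and (b), the function $z_2=(z_1-C_rB-P)^+\mathbf 1_D$ is u.s.c. and Lemma 3.5 applies, so $z_2\in\mathcal Z_0$. By (c), $z_2$ is bounded and Lemma 3.6 gives $z_2=0$. Letting $n_0\to\infty$, we obtain $z_1\le C_rB$ everywhere.

Now $z_3=(z_1-P_r)^+\mathbf 1_{D_0}$ belongs to $\mathcal Z_0$ and satisfies $z_3\le(C_rB-G_r)^+$ on $D_0$. Lemma 3.6 gives $z_3=0$, so $z\le2P_r$ on $D_0$. Letting $r\to\infty$ shows that $z=0$ for $t>T-\delta$.

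The same $\delta$ works for every shorter horizon. We repeat the argument with horizon $T-\delta/2$, and reach $t=0$ in finitely many steps. ∎

### 3.3 Proof of the comparison principle

Choose $\kappa\ge0$ such that $\mathcal M(e^{\kappa(T-t)}[x]^j)\le-[x]^j$ for $j=1,2$. Set
$$B^+=M\big(B+e^{\kappa(T-t)}\langle[\cdot]^2,\lambda\rangle\big),\qquad B^-=MB+C_0e^{\kappa(T-t)}\langle[\cdot],\lambda\rangle.$$
For large $M$, H2, (6) and (7) give $-B^-(T,\cdot)\le\Psi\le B^+(T,\cdot)$ and
$$LB^+\le-\ell(\cdot,a_0)\ \text{ if }\alpha=0,\qquad LB^-\le\frac{c_0}2|\alpha|^2-C_0\Lambda_0\ \text{ for all }L.\tag{11}$$
Moreover $B^+\le C\Lambda$ and $B^-\le C\Lambda_0$. The following local statement is proved in Appendix B.

**Lemma 3.8 (Linearization).** *Let $u$ be a subsolution, $w$ a supersolution, $\mu\in(0,1)$ and $Z=\mu u-w$. If $Z-\theta$ has a local maximum at a point with $t<T$, then some frozen operator at that point satisfies*
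$$L[\theta,Z]\ge(1-\mu)\big(c_0|\alpha|^2-C_0\Lambda_0\big).$$

*Proof of Theorem 3.3.* Use the action $a_0$ in the subsolution inequality and subtract $B^+$, as in the proof of Lemma 3.5. By (11), $(u-B^+)^+\in\mathcal Z_\infty$. Proposition 3.7 gives $u\le B^+\le C\Lambda$.

Next let $z=(\mu u-w-(1-\mu)B^-)^+$. It vanishes at $T$. By Lemma 3.8 and (11), it belongs to $\mathcal Z_c$ with $c=(1-\mu)c_0/2$. The first part and (5) give $z\le C(\Lambda+\Theta^-)$ for some $C$. Proposition 3.7 yields $\mu u-w\le(1-\mu)B^-$, and we let $\mu\uparrow1$. ∎

## 4 The mean field regime

Let $\pi(\lambda)=\sum_i\delta_{x_i}$. We call the model *mean-field* if $b,\sigma,q_k,\psi$ do not depend on the label $i$, and these functions and $\Psi$ depend on $\lambda$ only through $\pi(\lambda)$.

### 4.1 Permutation invariance

The argument for permutation invariance in Proposition 4.2 of Ocello (2026) now applies under H1–H2.

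**Proposition 4.1.** *In a mean-field model satisfying H1–H2, $v(t,\lambda)$ depends only on $(t,\pi(\lambda))$.*

*Proof.* Let $\lambda\in E_{\mathcal V}$ and $\lambda'\in E_{\mathcal V'}$ have the same projection, and let $\mathfrak s:\mathcal V\to\mathcal V'$ be a bijection matching their positions. Extend it to descendants by $\mathfrak s(ij)=\mathfrak s(i)j$. Let $E'$ be the set of configurations whose labels belong to or descend from $\mathcal V$. It is a union of components and is closed under taking successors, so the proof of Theorem 3.3 applies on $E'$ unchanged. Both $v$ and $v\circ\mathfrak s$ solve (3) on $E'$ and are $O(\Lambda)$. They therefore coincide. ∎

### 4.2 Examples

We say that *comparison fails* if some subsolution $u$ exceeds some supersolution $w$ at a point.

**Theorem 4.2 (Sharpness).** *Fix $p\ge1$ and $T>0$. In each of the following cases, comparison fails for some mean-field model with $d=1$. In (i)–(iii) the model satisfies H1–H2.*

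*(i) The gauge $g$ violates (4), and $\Theta^\pm$ is given by (S), or by (P) for any $K\ge1$. Failure occurs with $u\le C\Theta^+$ and $w=0$, and also with $u=0$ and $w\ge-C(1+\Theta^-)$.*

*(ii) $w=0$ and $|u|\le M(N)$, for any given $M\ge1$ with $\limsup_{N\to\infty}M(N)/N^p=\infty$.*

*(iii) $w=0$ and $0\le u\le\langle e^{|\cdot|^2g(|\cdot|)},\lambda\rangle^p$, for any given unbounded gauge $g$, even one satisfying (4).*

*(iv) $0\le u,w\le C\Lambda$, and the model satisfies H1–H2 except for the continuity of $\sum_kk^pq^i_k$. Its value function is discontinuous.*

*Proof.* Unless stated otherwise, $A=\{0\}$ and all coefficients and costs vanish. Functions are zero on the components where they are not specified.

*Part (i).* We use Theorem 1.3.5 of Hörmander (1990): if $e_0\ge e_1\ge\dots>0$ have finite sum $S$, there is a smooth $f$ supported in $[0,S]$ with $\int f=1$ and $|f^{(j)}|\le2^j/(e_0\cdots e_j)$.

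Let $\tilde g\ge1$ be nondecreasing with $\sum_j1/(j\tilde g(j))<\infty$. Take $e_0=\eta$ and $e_j=\min\{\eta,2/(j\tilde g(j))\}$ with $\eta$ small, and translate. In any given open interval we obtain a compactly supported $f$ with
$$\int f=1,\qquad|f^{(j)}|\le C\,j!\,\tilde g(j)^j.\tag{12}$$

For (P), let $q_{K+1}=1$ and $\tilde g=g$. Put $s=T-t$ and $r(s)=(1-e^{-Ks})/K$, and take $f$ supported in $(0,r(T))$. On configurations of size $N=1+jK$, set
$$u_N(t)=\frac{e^{-Ns}f^{(j)}(r(s))}{\prod_{l<j}(1+lK)}.$$
Then $u_N'+N(u_{N+K}-u_N)=0$ and $u_N(T)=0$. The denominator is at least $j!$, so $|u_N|\le Cg(N)^{N/K}$. Both $u$ and $-u$ solve (3), which gives the two failures.

For (S), we follow the classical construction of Tychonoff and Täcklind. Let $\sigma=\sqrt2$ and $\tilde g(r)=g(r^{1/4})$, for which the series above still converges. Take $f$ supported in $(0,T)$ and set
$$U(t,x)=\sum_{j\ge0}f^{(j)}(T-t)\frac{x^{2j}}{(2j)!}.$$
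By (12), the $j$-th term is at most $C(x^2g(|x|))^j/j!$ in absolute value if $j\le x^4$, and at most $C(g(1)j^{3/4})^j/j!$ otherwise. Hence $|U|\le Ce^{x^2g(|x|)}$. Since $\tilde g(j)\le g(1)j^{1/4}$ for $j\ge1$, the series may be differentiated termwise. Thus $\partial_tU+\partial_{xx}U=0$ and $U(T,\cdot)=0$, while $U$ is positive somewhere. Taking $u=U$ on one-particle configurations gives the first failure.

For the second, keep $\sigma=\sqrt2$ and let $A=\mathbb R$, $b=a$ and $\psi=a^2/4$. The one-particle equation is $\partial_tw+\partial_{xx}w-|\partial_xw|^2=0$. The function $w=-\log(1+U^+)$ is locally either $0$ or the minimum of the classical solutions $0$ and $-\log(1+U)$. So it is a supersolution. It is negative somewhere and has the required lower bound.

*Part (ii).* Given integers $1\le N_1<N_2<\dots$, consider the following *chain model*. In a population of size $N_j$, each particle is replaced by $k_j=N_{j+1}-N_j+1$ children at rate $N_{j+1}^{-p}$. This satisfies H1.

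Functions $u_j(t)$ on the configurations of size $N_j$ solve the equation if
$$u_{j+1}=u_j-N_{j+1}^pN_j^{-1}u_j'.$$
Start from $N_1=1$ and a function $u_1\in C_c^\infty(0,T)$ with $|u_1|\le1$ that is positive somewhere. The function $u_j$ depends only on $N_1,\dots,N_j$. We can therefore choose $N_{j+1}$ with $M(N_{j+1})\ge N_{j+1}^p(\|u_j\|_\infty+\|u_j'\|_\infty)$. Then $|u|\le M(N)$.

*Part (iii).* We use the chain model with $\sigma=\sqrt2$, with sizes $N_j$ and radii $1\le r_1\le r_2\le\dots$ chosen below. Let $\Phi(x)=e^{x^2g(|x|)}$ and let $W$ be a real Brownian motion. Fix disjoint closed intervals $I_0<I_1<\dots$ in $(0,T)$ and smooth probability densities $s_j$ supported in $I_j$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $j\ge1$ put
$$H_j(t,x)=\mathbb P\big(x+\sqrt2W_{T+1-t}\ge r_j\big),\qquad U_j(t,x)=\int_t^Ts_j(\tau)\,\mathbb E\,\zeta\big(x+\sqrt2W_{\tau-t}-r_{j+1}\big)d\tau.$$
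Both take values in $[0,1]$, and
$$(\partial_t+\partial_{xx})H_j=0,\qquad(\partial_t+\partial_{xx})U_j=-s_j(t)\zeta(x-r_{j+1}).$$
Choose $r_1$ so large that $H_j\le1/16$ for $x\le r_j/2$. The Gaussian lower bound gives $U_j\ge e^{-\kappa_jr_{j+1}^2}$ on $I_{j-1}\times[0,\infty)$, where $\kappa_j$ depends only on the distance between $I_{j-1}$ and $I_j$.

Let $N_0=1$. Given $N_{j-1}$ and $r_j$, set $N_j=\max\{2N_{j-1},\lceil6e^{\kappa_jr_{j+1}^2}\rceil\}$, where $r_{j+1}$ is so large that
$$\Phi(r_{j+1}/2)^p\ge16\|s_j\|_\infty\big(N_j\Phi(r_j/2)\big)^p.\tag{13}$$
This is possible because $g$ is unbounded. Let $c_j=(N_j\Phi(r_j/2)/16)^p$ and, on configurations of size $N_j$,
$$u=c_je^{t-T}Y_j^+,\qquad Y_j=\frac1{N_j}\sum_iH_j(t,x_i)-\frac18-\prod_i\big(1-U_j(t,x_i)\big).$$
Then $u(T,\cdot)=0$. Where $u>0$, more than $N_j/16$ particles lie beyond $r_j/2$, so $u\le c_j\le\langle\Phi,\lambda\rangle^p$.

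If $t\in I_{j-1}$ and at least half of the particles sit at one point $x\ge r_j$, then
$$Y_j\ge\tfrac14-\tfrac18-e^{-3}\ge\tfrac1{16}.\tag{14}$$
In particular $u\ne0$. Apply (14), with index $j+1$, at $\lambda^{i,k_j}$ and use (13). For $\lambda$ of size $N_j$ we get
$$N_{j+1}^{-p}\,u(t,\lambda^{i,k_j})\ge c_je^{t-T}s_j(t)\,\zeta(x_i-r_{j+1}).$$
Moreover $(\partial_t+\Delta)Y_j\ge-\sum_is_j(t)\zeta(x_i-r_{j+1})$. Where $u>0$ it follows that
$$(\partial_t+\Delta+\mathcal J)u\ge(1-N_jN_{j+1}^{-p})\,u\ge0.$$
Where $u=0$, the subsolution inequality holds because $u$ has a global minimum there.

*Part (iv).* Only populations of size one branch. At $|x|=1/n$, $n\ge2$, let $q_n=1/(n^p-1)$ and let the other rates vanish. Interpolate linearly in $|x|$, keep the rates constant for $|x|\ge1/2$, and set them to zero at $x=0$. Each $q_k$ is continuous, and so is $\bar\gamma=\sum_kq_k\le3|x|$. Moreover
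$$\sum_kk^pq_k\le2,\qquad\sum_k(k^p-1)q_k(x)=\mathbf 1_{x\ne0}.$$

Take $\Psi=N^p+\sqrt R$. Let $u=w=\Psi$ when $N\ne1$. For one particle at $x$, let
$$u=1+\sqrt{|x|}+\int_0^{T-t}e^{-\bar\gamma(x)s}ds,\qquad w=1+\sqrt{|x|}+\mathbf 1_{x\ne0}\int_0^{T-t}e^{-\bar\gamma(x)s}ds.$$
For fixed $x$, (3) is a linear ordinary differential equation, and $w$ solves it. So $w$ is the value function and an l.s.c. supersolution. The continuous function $u$ equals $w$ for $x\ne0$. At $x=0$ it admits no test function from above, because of the cusp. Hence $u$ is a subsolution, and $u>w$ at $x=0$ for $t<T$. ∎

**Remark 4.3.** Take $p=2$ in (iv), and add one-child events so that every particle has total rate $1$. This does not affect functions of $\pi(\lambda)$. The resulting model satisfies the assumptions of Ocello (2026), with continuous $\gamma$ and $p_k$, and $u,w$ satisfy (1). Propositions 3.5 and 3.8 of that paper therefore need an additional hypothesis, such as H1(iii).

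## 5 Conclusion

Under H1–H2, the value function is the only solution of the HJB system in the classes (5). The same integral test governs escape through the positions and, for bounded offspring, through the population size. With only a moment bound, comparison holds at the order $N^p$ and at no larger order.

These optimality statements concern the whole class of models; a particular model may have a larger uniqueness class. We do not claim that the term $\langle|\cdot|^2,\lambda\rangle$ in the lower bound of (5) is optimal.

## Appendix A. Well-posedness of the optimization problem

*Proof of Proposition 2.1.* We use the usual construction by successive events (Claisse, 2018; Ocello, 2026). For a fixed label set, the positions solve an SDE with locally Lipschitz coefficients of linear growth, which has a unique solution up to $T$. The rates are bounded along its path. So the next event is well defined and occurs strictly later. This constructs $\xi$ up to the accumulation time of the events.

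Let $M_s$ be the number of particles that have lived during $[t,s]$. It bounds both $N(\xi_s)$ and the number of events. By (2), the compensator of $(1+M_s)^p$ has density at most $2^pC_0(1+M_s)^p$. Localization and Gronwall's lemma show that events do not accumulate and that $\mathbb E(1+M_T)^p<\infty$. In particular, bounded controls are admissible.

Let $F_s=\langle[\cdot]^2,\xi_s\rangle$. Between events its drift is at most $C(F_s+|\beta_s|^2)$. The bracket of its continuous martingale part has density at most $CF_s$. The sum of its positive jumps has a compensator with density at most $C_0F_s$. Discard the negative jumps, and use the Burkholder–Davis–Gundy inequality and $\sqrt x\le1+x$. After localization,
$$\mathbb E\sup_{r\in[t,s]}F_r\le C\Big(1+F_t+\mathbb E\int_t^s\big(F_r+|\beta_r|^2\big)dr\Big).$$
Gronwall's and Fatou's lemmas complete the proof. ∎

Write $\mathcal G^a\varphi=\partial_t\varphi+\mathcal A^a\varphi+\mathcal J^a\varphi+\ell(\cdot,a)$.

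**Lemma A.1.** *Let $\beta$ be admissible and let $\tau\le\rho$ be stopping times in $[t,T]$. Let $\varphi=O(\Lambda)$ be continuous, and $C^{1,2}$ on the components visited during $[\tau,\rho)$. If $\mathcal G^{\beta_s}\varphi(s,\xi_s)\le0$ on $(\tau,\rho)$, then*
$$\mathbb E\Big[\int_\tau^\rho\ell(\xi_s,\beta_s)ds+\varphi(\rho,\xi_\rho)\,\Big|\,\mathcal F_\tau\Big]\le\varphi(\tau,\xi_\tau).$$
*The same holds with both inequalities reversed.*

*Proof.* Apply Itô's formula until $\xi$ leaves a compact set. Up to that time the Brownian integrands and $\sum q^i_k|\varphi(s,\xi_s^{i,k})-\varphi(s,\xi_s)|$ are bounded, so the stochastic integrals are martingales. Almost every path stays in some compact set. Exhaust $E$ by compact sets and use dominated convergence, which Proposition 2.1 justifies. ∎

## Appendix B. Proof of Lemma 3.8

We work in one component and write its points as $X=(t,x)$. Let $X_0=(t_0,x_0)$ be the maximum point. After adding $|X-X_0|^4$ to $\theta$, the maximum is strict on a compact neighbourhood $\mathcal K\subset\{t<T\}$. Let $\mathfrak b(x,a)$ be the vector of drifts and $\Sigma(x,a)$ the block-diagonal volatility matrix. Constants may depend on $\mathcal K$, but not on $a$ or on the parameter $\nu$ below.

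*Step 1: Regularization.* For $\nu\ge1$ and $X\in\mathbb R^{1+dN}$, let
$$u^\nu(X)=\max_{Y\in\mathcal K}\Big\{u(Y)-\frac\nu2|X-Y|^2\Big\}.$$
Let $U^\nu$ be its convolution with a smooth probability density supported in the ball of radius $\nu^{-2}$. The function $u^\nu+\nu|\cdot|^2/2$ is convex, and $u^\nu$ is $C\nu$-Lipschitz within distance $1$ of $\mathcal K$. Hence, on $\mathcal K$,
$$|U^\nu-u^\nu|\le C/\nu,\qquad(\partial_t+\mathcal A^a)U^\nu\ge-C\nu(1+|a|).\tag{15}$$
On $\mathcal K$ the continuous functions $u^\nu$ decrease to $u$. Therefore $U^\nu(X_0)\to u(X_0)$, and $\limsup U^\nu(X_\nu)\le u(\bar X)$ whenever $X_\nu\to\bar X$ in $\mathcal K$. Define
$$\ell^\nu(x,a)=\sup_{|y-x|\le\nu^{-1/2}}\ell(y,a),$$
$$\mathcal R_r(a)=\sup\big\{\mathcal J^au(Y):Y\in\mathcal K,\ |Y-X_0|+|u(Y)-u(X_0)|\le r\big\}.$$
By Lemma 3.2, $\mathcal R_r(a)\le C$ for $r\le1$. Also $\limsup\mathcal R_r(a)\le\mathcal J^{\bar a}u(X_0)$ as $r\to0$ and $a\to\bar a$.

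*Step 2: An inequality for $U^\nu$.* Suppose that $X_\nu=(t_\nu,x_\nu)\to X_0$ in $\mathcal K$ and $U^\nu(X_\nu)\to u(X_0)$ along a sequence $\nu\to\infty$. We claim that there are $r_\nu\to0$ such that, for large $\nu$ and all $a$,
$$(\partial_t+\mathcal A^a)U^\nu(X_\nu)+\mathcal R_{r_\nu}(a)+\ell^\nu(x_\nu,a)\ge-r_\nu.\tag{16}$$
As in the shaking argument of Krylov (2000), we move the coefficients to $x_\nu$ before integrating.

By Alexandrov's theorem, $u^\nu$ is twice differentiable almost everywhere. Take such a point $X$ with $|X-X_\nu|\le\nu^{-2}$, and a maximizer $Y=(s,y)$ in the definition of $u^\nu(X)$. Then
$$u(Y)=u^\nu(X)+\frac\nu2|X-Y|^2,\qquad u^\nu(X)\to u(X_0).$$
Since $u$ is bounded above on $\mathcal K$, $Y\to X_0$. Upper semicontinuity then gives
$$u(Y)\to u(X_0),\qquad\nu|X-Y|^2+\nu|X_\nu-Y|^2\to0,\tag{17}$$
uniformly in the choice of $X$ and $Y$.

Let $(P_t,P_x)=P=\nabla u^\nu(X)=\nu(Y-X)$ and $H=\nabla^2u^\nu(X)\ge-\nu I$, and fix $\varepsilon>0$. For small $h,h'$ with $Y+h'\in\mathcal K$, the definition of $u^\nu(X+h)$ gives
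$$u(Y+h')\le u(Y)+P\cdot h'+\tfrac12\big((H+\varepsilon I)h\cdot h+\nu|h'-h|^2\big).$$
The minimum over $h$ of the last parenthesis is attained at a linear function of $h'$, and is a quadratic form $\mathfrak q(h')$. So $u(Y)+P\cdot h'+\mathfrak q(h')/2$ is a test function for $u$ at $Y$.

Write the subsolution inequality for this test function. For each column $j$, bound $\mathfrak q((0,\Sigma_j(y,a)))$ from above by choosing $h=(0,\Sigma_j(x_\nu,a))$. Letting $\varepsilon\to0$ and using H1(i), we obtain
$$P_t+\mathfrak b(x_\nu,a)\cdot P_x+\tfrac12\operatorname{Tr}\big(\Sigma\Sigma^\top(x_\nu,a)H_{xx}\big)+\mathcal J^au(Y)+\ell(y,a)\ge-C\nu\big(|X-Y|^2+|X_\nu-Y|^2\big).$$
By (17), the last two terms on the left are at most $\mathcal R_{r_\nu}(a)+\ell^\nu(x_\nu,a)$, and the right side is at least $-r_\nu$, for suitable $r_\nu\to0$. Now integrate in $X$ against the mollifier. The singular part of the distributional Hessian of $u^\nu$ is nonnegative, so (16) follows.

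*Step 3: Separation of scales.* By H2, $\ell^\nu-\ell\le C(1+|a|^2)$ on $\mathcal K$. By continuity, there is $m(\nu)\to\infty$ such that $\ell^\nu-\ell\le1$ on $\mathcal K$ when $|a|\le m(\nu)$ and $\nu$ is large. By (15) and coercivity, there is $M(\nu)>m(\nu)$ such that $(\partial_t+\mathcal A^a)U^\nu+\ell\ge0$ on $\mathcal K$ when $|a|\ge M(\nu)$.

Thus, for any sequence as in Step 2, for large $\nu$ and all $a$,
$$(\partial_t+\mathcal A^a)U^\nu(X_\nu)+\ell(x_\nu,a)\ge-C_2-C_2|a|^2\,\mathbf 1_{\{m(\nu)<|a|<M(\nu)\}},\tag{18}$$
where $C_2$ does not depend on the sequence.

Fix an integer $n\ge2C_2/((1-\mu)c_0)$. For each large $l$, choose $l\le\nu_1<\dots<\nu_n$ such that the intervals $(m(\nu_j),M(\nu_j))$ are disjoint. Put
$$V_l=\frac1n\sum_{j=1}^nU^{\nu_j},$$
and let $X_l=(t_l,x_l)$ maximize $\mu V_l-w-\theta$ on $\mathcal K$.

The lower limit of these maxima is at least $(Z-\theta)(X_0)$. By Step 1 and strictness, $X_l\to X_0$. The upper limit of each $U^{\nu_j}(X_l)$ is then at most $u(X_0)$, and that of $-w(X_l)$ is at most $-w(X_0)$. As $n$ is fixed, all these terms must converge to those values. Hence (16) and (18) hold at $X_l$ for every $j$.

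*Step 4: Passage to the limit.* The function $\mu V_l-\theta$ is a test function for $w$ at $X_l$. So there is an action $a_l$ with
$$(\partial_t+\mathcal A^{a_l})(\mu V_l-\theta)(X_l)+\mathcal J^{a_l}w(X_l)+\ell(x_l,a_l)\le1/l.\tag{19}$$
The branching term is bounded below by Lemma 3.2. When we average (18) over $j$, at most one indicator is nonzero. Therefore
$$(1-\mu)\,\ell(x_l,a_l)\le\frac{C_2}n|a_l|^2+C(1+|a_l|).$$
By H2 and the choice of $n$, the sequence $(a_l)$ is bounded.

Along a subsequence, $a_l\to\bar a$, $b^i(x_l,a_l)\to\bar b^i$ and $\sigma^i(x_l,a_l)\to\bar\sigma^i$. With $\alpha_i=|\bar a_i|$ and $\bar q^i_k=q^i_k(x_0,\bar a)$, these define a frozen operator $L$ at $X_0$. By (16) and Lemma 3.2,
$$\liminf(\partial_t+\mathcal A^{a_l})V_l(X_l)\ge-\mathcal J^{\bar a}u(X_0)-\ell(x_0,\bar a),\qquad\liminf\mathcal J^{a_l}w(X_l)\ge\mathcal J^{\bar a}w(X_0).$$
Inserting these in (19) gives $L[\theta,Z]\ge(1-\mu)\ell(x_0,\bar a)$, and H2 concludes. ∎

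## Appendix C. Proof of Theorem 3.4

We adapt the method of Bayraktar and Sîrbu (2013). For a starting point $(t,\lambda)$, an admissible $\beta$ and a stopping time $\tau\in[t,T]$, let
$$J_\tau(\beta)=\mathbb E\Big[\int_\tau^T\ell(\xi_s,\beta_s)ds+\Psi(\xi_T)\,\Big|\,\mathcal F_\tau\Big].$$
Consider two classes of continuous functions $\varphi=O(\Lambda)$. The conditions are required for all $(t,\lambda)$ and all $\tau$.

- $\varphi\in\mathcal U^-$ if $\varphi(\tau,\xi_\tau)\le J_\tau(\beta)$ for every admissible $\beta$.
- $\varphi\in\mathcal U^+$ if, for every bounded $\beta$, some bounded $\beta'$ equal to $\beta$ on $[t,\tau]$ satisfies $J_\tau(\beta')\le\varphi(\tau,\xi_\tau)$.

*Step 1: Envelopes.* By (11), $\mathcal G^{a_0}B^+\le0$ and $\mathcal G^a(-B^-)\ge c_0|a|^2/2$. Lemma A.1 gives $B^+\in\mathcal U^+$ and $-B^-\in\mathcal U^-$. Let $v^+=\inf\mathcal U^+$ and $v^-=\sup\mathcal U^-$, and let $v_b$ be the value over bounded controls. Taking $\tau=t$, we obtain
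$$-B^-\le v^-\le v\le v_b\le v^+\le B^+.\tag{20}$$

The function $v^+$ is u.s.c. and $v^-$ is l.s.c. The class $\mathcal U^-$ is stable under maxima. The class $\mathcal U^+$ is stable under minima, since one may choose between two continuations on an $\mathcal F_\tau$-measurable event. By the Lindelöf property, $v^+$ is the limit of a decreasing sequence in $\mathcal U^+$, and $v^-$ is the limit of an increasing sequence in $\mathcal U^-$.

*Step 2: Terminal conditions.* Let $\zeta\ge0$ be smooth, with compact support in one component. Then $(\mathcal A^a+\mathcal J^a)\zeta\ge-C(1+|a|)\mathbf 1_{\operatorname{supp}\zeta}$. For large $M'$, Lemma A.1 shows that

- $B^+-\zeta+M'(T-t)\in\mathcal U^+$ if $\zeta\le B^+(T,\cdot)-\Psi$;
- $-B^-+\zeta-M'(T-t)\in\mathcal U^-$ if $\zeta\le B^-(T,\cdot)+\Psi$.

At a given point, $\zeta$ can be arbitrarily close to the relevant upper bound. Hence $v^+(T,\cdot)\le\Psi\le v^-(T,\cdot)$.

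*Step 3: $v^+$ is a subsolution.* Suppose not. Then there is a point $X_0\in[0,T)\times E_{\mathcal V}$ at which $v^+-\theta$ has a strict local maximum equal to $0$, and an action $a$ with
$$\partial_t\theta+\mathcal A^a\theta+\mathcal J^av^++\ell<0\quad\text{at }X_0.$$
We may take $\theta$ to be $C^{1,2}$ on the whole component, with compact support. Let $\varphi_n\in\mathcal U^+$ decrease to $v^+$. Let $\theta_{n,\eta}$ equal $\theta-\eta$ on this component and $\varphi_n$ on the others.

By monotone convergence, $\mathcal G^a\theta_{n_0,0}(X_0)<0$ for some $n_0$. By Lemma 3.2 and monotonicity in $n$, there is a small open ball $O$ about $X_0$, with closure in $\{t<T\}$, on which $\mathcal G^a\theta_{n,\eta}\le0$ for all $n\ge n_0$ and all small $\eta>0$. We may assume $\theta>v^+$ on $\partial O$. By compactness, we can fix such $n$ and $\eta$ with $\theta-\eta>\varphi_n$ on $\partial O$. The function
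$$\varphi=\min(\varphi_n,\theta-\eta)\ \text{ on }O,\qquad\varphi=\varphi_n\ \text{ elsewhere}$$
is continuous, and $\varphi(X_0)<v^+(X_0)$. We reach a contradiction by showing that $\varphi\in\mathcal U^+$.

Given $\beta$ and $\tau$, let $G=\{\varphi(\tau,\xi_\tau)<\varphi_n(\tau,\xi_\tau)\}$. Off $G$, put $\rho=\tau$. On $G$, use the constant action $a$ after $\tau$, and let $\rho$ be the exit time of $(s,\xi_s)$ from $O$. After $\rho$, use the continuation provided by $\varphi_n$. This defines a bounded control $\beta'$.

On $G$ the exit point lies on $\partial O$ or in another component, so $\varphi_n\le\theta_{n,\eta}$ there. Lemma A.1, applied to $\theta_{n,\eta}$, yields
$$J_\tau(\beta')\le\mathbb E\Big[\int_\tau^\rho\ell\,ds+\varphi_n(\rho,\xi_\rho)\,\Big|\,\mathcal F_\tau\Big]\le\varphi(\tau,\xi_\tau).$$

*Step 4: $v^-$ is a supersolution.* Suppose that $v^--\theta$ has a strict local minimum equal to $0$ at $X_0\in[0,T)\times E_{\mathcal V}$, and that
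$$\partial_t\theta+\inf_a\{\mathcal A^a\theta+\mathcal J^av^-+\ell\}>0\quad\text{at }X_0.$$
Let $\varphi_n\in\mathcal U^-$ increase to $v^-$. Let $\theta_{n,\eta}$ equal $\theta+\eta$ on this component and $\varphi_n$ on the others.

Near $X_0$ we have $\mathcal G^a\theta_{n,\eta}\ge c_0|a|^2-C(1+|a|)$, uniformly in $n$ and in $\eta\in[0,1]$. So only a compact set of actions needs attention. On that set, $\mathcal Q^a\varphi_n(X_0)$ increases to $\mathcal Q^av^-(X_0)$. All these functions are continuous in $a$ by Lemma 3.2, so the convergence is uniform by Dini's theorem. For fixed $n$, $\mathcal G^a\theta_{n,\eta}(X)$ is continuous in $(X,\eta)$, uniformly over these actions.

As in Step 3, we obtain $O$, $n$ and $\eta>0$ such that $\mathcal G^a\theta_{n,\eta}\ge0$ on $O$ for all $a$, and $\theta+\eta<\varphi_n$ on $\partial O$. Let $\varphi=\max(\varphi_n,\theta+\eta)$ on $O$ and $\varphi=\varphi_n$ elsewhere.

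Given an admissible $\beta$ and a stopping time $\tau$, let $\rho$ be the exit time from $O$ on $\{\varphi(\tau,\xi_\tau)>\varphi_n(\tau,\xi_\tau)\}$, and let $\rho=\tau$ otherwise. Lemma A.1 gives
$$\varphi(\tau,\xi_\tau)\le\mathbb E\Big[\int_\tau^\rho\ell\,ds+\varphi_n(\rho,\xi_\rho)\,\Big|\,\mathcal F_\tau\Big]\le J_\tau(\beta).$$
Thus $\varphi\in\mathcal U^-$, which contradicts $\varphi(X_0)>v^-(X_0)$.

*Step 5: Conclusion.* By (20), Theorem 3.3 applies with $g=1$ and gives $v^+\le v^-$. Hence $v^-=v=v_b=v^+$ is a continuous solution of (3), with the stated bounds. Uniqueness follows by applying Theorem 3.3 in both directions. ∎
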